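# Learning from batches of queries in a large committee machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queries can make the generalization error of a tree-committee machine decay exponentially. We determine how many batches of queries this takes, for a noise-free random teacher with $K$ hidden units and sufficiently many inputs per unit. With $\alpha$ queries per weight, one batch leaves an error of order at least $1/\alpha$, however it is designed. Two batches give $2^{-(1-o(1))\alpha/2}$ for $1\ll\alpha\le\frac12\log_2K$, and no strategy has a better decay constant. For $r$ batches we find the logarithm of the optimal error up to universal constant factors. For fixed $r$ and large $K$, with at most $\exp(K^{o(1)})$ inputs, the learning curve has a plateau for $\ln K\ll\alpha\le K^{o(1)}$. We find its exponent exactly: the error is $K^{-1/3+o(1)}$, $K^{-4/9+o(1)}$ and $K^{-49/54+o(1)}$ for $r=2,3,4$. All upper bounds are attained in polynomial time.

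---

A learner that chooses its training inputs can generalize much better than one that receives random examples. The usual explanation is feedback: each query is built from all previous answers, and so avoids asking what is already known. Feedback is costly, however. Experiments are normally run in batches, and the student has to be retrained between them. In this paper we ask how many batches are needed. The answer for a wide two-layer network turns out to be very different from that for a perceptron.

Exponential decay of the error under sequential queries is well established for the perceptron [1,2]. For the large tree-committee machine (TCM), Sollich [3] used the replica method to obtain $\epsilon_g\propto2^{-\alpha/2}$ for minimum entropy queries, compared with $\epsilon_g\propto1/\alpha$ for random examples [4]. He asked whether the decay in multi-layer networks is governed by the number of weights or by the larger VC-dimension, and whether it can be obtained cheaply. Baum's algorithm for multi-layer networks [5] is also sequential, and recent work such as [6] counts queries rather than batches. For a single linear threshold, a fixed design gives only algebraic decay [7], while a growing number of batches restores exponential decay [8]. Fixed designs can decay exponentially if the measuring device is periodic [9], but a TCM is monotone in each hidden field. We know of no earlier determination of the number of batches needed for a multi-layer network.

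A TCM has an odd number $K$ of hidden units with $n$ inputs each, and thus $N=Kn$ weights. Its output is
$$y=\operatorname{sgn}h,\qquad h=\sum_{i=1}^K\sigma_i,\qquad \sigma_i=\operatorname{sgn}(w_i\cdot x_i).$$
The teacher's weights and the test inputs have independent standard Gaussian entries. Only directions matter, so this is the spherical model of [3]. A query is any input with all $x_i\neq0$, and it is answered without noise.

An *$r$-batch strategy* submits $r$ sets of queries, at most $p=\alpha N$ in total. Each set may depend on the answers to earlier sets. The strategy may be randomized and may output any classifier. We write $\epsilon(\alpha,r)$ for the least average generalization error of such a strategy, and always take $\alpha\ge1$. Constants $c,C>0$ are universal unless they carry a subscript, and $\asymp$ denotes equality up to such constants. Running times count real arithmetic operations. Put
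$$\psi(\delta)=\min\{\sqrt\delta,\ \sqrt K\,\delta\}.$$

Our first result compares one batch, two batches and unlimited feedback.

**Theorem 1.** (a) If $n\ge2\alpha+2$, then $\epsilon(\alpha,1)\ge c/\alpha$, and $\epsilon(\alpha,r)\ge c\,\psi(2^{-\alpha})$ for every $r$.

(b) For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. If $s\ge1$ is an integer, $C_\eta s\le\alpha\le\frac s2\log_2K$ and $n\ge C_\eta(\alpha+\ln K)$, then
$$\epsilon(\alpha,2s)\le C\,\psi\big(2^{-(1-\eta)\alpha}\big).$$
This is attained for every teacher, in time polynomial in $N$ for fixed $\eta$.

In the limit considered in [3], where $N\to\infty$ and then $K\to\infty$, two batches therefore achieve the decay constant $\frac12\ln2$ of minimum entropy queries. The next result covers all widths and all numbers of batches.

**Theorem 2.** Let $n\ge C(\alpha+\ln K)$, and put
$$\Gamma=\min\{\alpha,\ r\ln(1+\alpha/r)+(r-1)\ln K\}.$$
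Then $e^{-C\Gamma}\le\epsilon(\alpha,r)\le e^{-c\Gamma}$. The upper bound is attained for every teacher in polynomial time.

For fixed $r$, the exponential decay thus ends when $\alpha$ is of order $\ln K$. To describe where it ends, define
$$\kappa_0=\kappa_1=0,\qquad 3\kappa_{j+1}=2+\kappa_j+2\kappa_{j-1}.\tag{1}$$
Explicitly, $\kappa_r=\frac25r-\frac6{25}\big[1-(-\frac23)^r\big]$, so that $\kappa_2,\kappa_3,\kappa_4=\frac23,\frac89,\frac{38}{27}$.

**Theorem 3.** For each $r$ there is $C_r$ with the following property. Let $K\to\infty$ with $\ln^2K\le n\le\exp(K^{o(1)})$ and $C_r\ln K\le\alpha\le K^{o(1)}$. Then
$$\epsilon(\alpha,r)=\psi(K^{-\kappa_r})\,K^{o(1)}.$$
The upper bound is attained in polynomial time.

We begin with the relation between entropy and generalization error. The first lemma is a version of the known noise sensitivity of the majority function [10].

**Lemma 1.** Let $\theta_i$ be the angles between corresponding weight vectors of two TCMs, and let $\bar\delta=\sum_i\theta_i/(\pi K)$. The two machines disagree with probability $\asymp\psi(\bar\delta)$.

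*Proof.* The hidden units differ independently, with probabilities $\theta_i/\pi$. By the symmetries $x_i\to-x_i$, the set of differing units is independent of $\sigma$. Given that $f$ units differ, the outputs differ when $|S_f|>|S'_{K-f}|$, where $S_l,S'_l$ are independent sums of $l$ random signs. By Stirling's formula this has probability
$$\asymp\mathbb E\min\{1,|S_f|/\sqrt{K-f+1}\}\asymp\sqrt{f/K}.$$
With $\lambda=\mathbb Ef=K\bar\delta$, we have $\mathbb E\sqrt f\le\min\{\lambda,\sqrt\lambda\}$. Hölder's inequality gives $\mathbb E\sqrt f\ge\lambda^{3/2}(\mathbb Ef^2)^{-1/2}\ge\lambda/\sqrt{1+\lambda}$. ∎

For lower bounds we may fix the learner's random choices. Let $H$ be the entropy of the answers, so that $-H/N$ is the average version space entropy per weight. The next lemma turns the relation between entropy and error found in [3], including its cross-over at $\epsilon_g\sim K^{-1/2}$, into a rigorous inequality.

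**Lemma 2.** If $n\ge2\alpha+2$, the average error is at least $c\,\psi(e^{-H/N})$.

*Proof.* Draw $w'$ from the posterior, independently of the teacher $w$ given the answers. Their average disagreement is at most twice the learner's error, and $I(w;w')\le H$.

For independent directions, the angle has density proportional to $\sin^{n-2}\theta$. Hence $\mathbb E\,\theta^{-(n-2)}\le n-1$. The Gibbs variational inequality now gives
$$(n-2)\,\mathbb E\sum_i\ln(1/\theta_i)\le H+K\ln(n-1).$$
Since $H\le\alpha N\ln2$, the variable $T=K^{-1}\sum_i\ln(\pi/\theta_i)$ has $\mathbb ET\le H/N+4$. Also $\bar\delta\ge e^{-T}$. The function $T\mapsto\int_T^\infty\psi(e^{-t})\,dt$ is convex and lies between $\psi(e^{-T})$ and $2\psi(e^{-T})$. Apply Lemma 1 and Jensen's inequality. ∎

**Lemma 3.** For any fixed set of at most $\alpha N$ queries and any $\delta\in(0,1]$,
$$H\le N\ln(1/\delta)+C\alpha N\psi(\delta).$$

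*Proof.* Let $U=\sqrt{1-\delta^2}\,w+\delta\xi$, with independent standard Gaussian $\xi$. Then $I(w;U)=N\ln(1/\delta)$, so it suffices to prove $H(y\mid U)\le C\psi(\delta)$ for each query. We may assume $\delta\le\frac12$. We use that an event of probability $v$ has entropy at most $2\sqrt v$.

Let $u_i=U_i\cdot x_i/|x_i|$ and $\sigma_i'=\operatorname{sgn}u_i$. Given $U$, the probability that $\sigma_i\ne\sigma'_i$ is at most $e^{-u_i^2/4\delta^2}$. Therefore $H(\sigma_i\mid U)\le C\delta$. The $\sigma_i$ are independent given $U$, and each is pivotal with probability at most $C/\sqrt K$. Thus
$$H(y\mid U)\le\sum_iI(y;\sigma_i\mid U,\sigma_{\ne i})\le C\sqrt K\,\delta .$$

If $K\delta\ge1$, condition instead on $k=\sum_i\sigma_i'$, which takes each value with probability at most $K^{-1/2}$. The states $\sigma_i$ are obtained by flipping the $\sigma'_i$ independently, with probability at most $\delta/2$. By Bernstein's inequality, $y\ne\operatorname{sgn}k$ has conditional probability at most $\exp[-ck^2/(K\delta+|k|)]$. Summing over $k$ gives $H(y\mid U)\le C\sqrt\delta$. ∎

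*Proof of Theorem 1(a) and the lower bound in Theorem 2.* For one batch, choose $\delta$ with $\psi(\delta)=1/\alpha$ and combine Lemmas 2 and 3. For any number of batches, use the familiar bound of one bit per answer [11] in Lemma 2. This proves Theorem 1(a).

The same choice has $\delta\ge\alpha^{-2}$, so the first batch has entropy at most $N(2\ln\alpha+C)$. A later batch of $\alpha_jN$ queries divides each unit's weight space into at most $[e(1+\alpha_jK)]^n$ cells [12]. By the chain rule and concavity of the logarithm,
$$H/N\le2\ln\alpha+C+(r-1)(1+\ln K)+r\ln(1+\alpha/r).$$
Together with $H\le\alpha N\ln2$, this gives $H\le CN\Gamma$; for $r>\alpha$ the latter bound suffices on its own. Lemma 2 completes the proof, since $\psi(\delta)\ge\delta$ and $\Gamma\ge\ln2$. ∎

We now turn to the construction of queries. Normalize $|w_i|=1$. A *step of accuracy $\theta$* is a procedure that, for every teacher, finds all the $w_i$ to within angle $\theta$, apart from a stated failure probability. The simplest step is the Hebb rule.

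**Lemma 4.** From $AN$ Gaussian examples, with $A\ge1$, form $v_i=\sum_\mu y^\mu x_i^\mu$. Except with probability $2Ke^{-cn}$, every $v_i$ makes an acute angle with $w_i$ whose tangent is at most $8/\sqrt A$.

*Proof.* The component along $w_i$ is a sum of $AN$ independent sub-Gaussian terms, each of mean at least $1/\sqrt{\pi K}$. It exceeds half its mean except with probability $e^{-cAn}$. The orthogonal component is Gaussian with variance $AN$ per coordinate. Its norm is at most $2\sqrt{ANn}$ except with probability $e^{-n/2}$. ∎

Steps can be composed by making the queries almost orthogonal to the current estimates. This is the principle of the constructive algorithm of [3]; see also [8].

**Lemma 5.** Running $s$ steps of accuracy $\theta\le\frac18$ gives accuracy $(8\theta)^s$. The failure probabilities add.

*Proof.* Suppose $w_i$ is within angle $\arctan\tau$ of a known unit vector $v_i$, where $\tau\le1$. Let $L_i$ fix $v_i$ and stretch $v_i^\perp$ by $1/\tau$. Submitting $(L_ix_i)_i$ simulates the query $x$ to the teacher $(L_iw_i)_i$, whose weight vectors are within $\pi/4$ of the $v_i$. Run the step on this teacher.

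Central projection onto the plane $\{z:z\cdot v_i=1\}$ is 4-Lipschitz within angle $\pi/3$ of $v_i$. The new estimate therefore has error at most $4\theta$ in this plane, and at most $4\theta\tau$ after applying $L_i^{-1}$. This also bounds the new angle, so $\tau$ can be replaced by $8\theta\tau$. ∎

The main construction uses the first batch to find inputs on which the committee is exactly one vote short. Near such an input, a query can ask whether any unit in a chosen set has a field within $1/D$ of zero. Such units are rare, and group testing [13] finds them at a cost of about $\log_2D$ queries each. Each one supplies a linear equation accurate to $1/D$.

**Lemma 6.** Let $\eta>0$ and $C_\eta\le D\le\sqrt K$. There is a two-batch step of accuracy $C_\eta/D$ that uses at most $(1+\eta)N\log_2D$ queries. It fails with probability at most $CKe^{-n/C_\eta}$ and runs in polynomial time for fixed $\eta$.

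*Proof.* Fix a small $\gamma\le1/24$. We need the following fact, of Kashin type [14]. There is $\lambda=\lambda(\gamma)\in(0,1)$ such that $M\ge(1+\gamma)n$ independent standard Gaussian vectors in $\mathbb R^{n-1}$ satisfy
$$\sum_\mu|g^\mu\cdot z|\ge\lambda M|z|,\qquad\sum_\mu(g^\mu\cdot z)^2\le9M|z|^2\qquad\text{for all }z,\tag{2}$$
except with probability $2e^{-M/2}$. The second inequality is the usual operator norm bound. For a fixed unit vector $z$, the first sum is at most $2\lambda M$ with probability at most $(5\lambda)^M$. A union bound over a $\lambda/3$-net of size $(9/\lambda)^n$ proves the first inequality when $\lambda$ is small.

Put $\nu=(\lambda/48)^2$ and $\beta=\min\{\gamma,\lambda/8\}$. We choose an integer $k$ large in terms of these constants, and then take $D$ large; $o(1)$ refers to $D\to\infty$. Let
$$q=1/(\sqrt{2\pi}D),\qquad B=\lceil(1+5\gamma)n/q\rceil.$$

*First batch.* Use Lemma 4 to obtain unit vectors $v_i$ within angle $\arctan\beta$ of $w_i$, and condition on them. Independently, query $\lceil8\sqrt KB\rceil$ pairs $(x,x')$. Here $x$ is Gaussian and $x'$ is obtained by negating one randomly chosen $x_i$. Keep $x$ if the answers are $(-1,+1)$.

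This happens with probability at least $1/(4\sqrt K)$, and a kept input is a Gaussian conditioned on $h=-1$. Except with probability $e^{-B/4}$, we obtain $B$ independent inputs of this kind, which we call base points. Since $D\le\sqrt K$, the batch costs at most $C_\gamma N$ queries.

*Second batch.* At a base point, call unit $i$ a *hit* if
$$-(w_i\cdot v_i)/D<w_i\cdot x_i<0.$$
Add $v_i/D$ to $x_i$ for all $i$ in a set $T$. The hits in $T$ change from $-1$ to $+1$, and no other unit changes. Since $h=-1$, the answer is $+1$ exactly when $T$ contains a hit.

Partition the units into groups of sizes $G\in[(1-\gamma)k/q,\,k/q]$, which is possible because $K\ge D^2$. For each base point and group, make $t=\lceil(1+6\gamma)k\log_2D\rceil$ such tests. Each test omits each member of the group independently with probability $\chi=2^{-1/k}$. This batch costs $(1+O(\gamma))N\log_2D$ queries, so the total is as claimed for small $\gamma$ and large $D$.

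Let $k'=\lfloor(1+\gamma)k\rfloor$. Report a smallest set of at most $k'$ units that explains the answers, breaking ties uniformly. Report nothing if there is no such set. The search takes polynomial time because $k'$ is constant.

*The reports are mostly correct.* Suppose the set $S$ of hits in the group has $|S|\le k'$. Let $S'\ne S$ have $|S'|\le|S|$, and put $a=|S\setminus S'|$ and $b=|S'\setminus S|$, so $a\ge b$. One test distinguishes $S$ from $S'$ with probability
$$\chi^{|S|}(1-\chi^b)+\chi^{|S'|}(1-\chi^a).$$
For $b=0$ this is at least $(1-\chi)/4$. For $b\ge1$ it is at least $(1-\gamma)(1-\chi^b)$. Since $\chi^b\ge\frac14$, the test then fails to distinguish them with probability at most $\chi^{(1-4\gamma)b}$. The report is therefore wrong with probability at most
$$2^{k'}\Big[\big(1-\tfrac{1-\chi}4\big)^t+\sum_{b\ge1}\big(GD^{-1-\gamma}\big)^b\Big]=o(1).$$

Conditioning on $h=-1$ multiplies the probability of any event within one group by at most $2\sqrt{K/(K-G)}\le3$. Without that conditioning, units are hits independently, with probabilities at most $q$. Chebyshev's inequality gives
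$$\Pr(|S|>k')\le\frac C{\gamma^2k},\qquad \Pr(i\in S,\ |S|>k')\le\frac{Cq}{\gamma^2k},\qquad\Pr(|S|>G/2)\le Cq^2 .$$
Moreover $\Pr(i\in S)\ge(1-\gamma)q$. So unit $i$ is correctly reported with probability at least $(1-2\gamma)q$. Given $S$, the units outside $S$ are treated symmetrically. Unit $i$ is thus falsely reported with probability at most
$$\frac{2k'}G\Big[\frac C{\gamma^2k}+o(1)\Big]+Cq^2\le\nu q.$$
Different base points are independent. Except with probability $2e^{-n/C_\eta}$, unit $i$ is therefore reported $M\ge(1+\gamma)n$ times, and at most $3\nu n$ of these reports are false.

*Solving for the weights.* We use $\ell_1$ decoding [15]. Drop the index $i$, and let $x^1,\dots,x^M$ be this unit's inputs at the base points where it was reported. Minimize $\sum_\mu|x^\mu\cdot z|$ subject to $z\cdot v=1$.

Write $x^\mu=u^\mu w+g^\mu$ with $g^\mu\perp w$. No answer depends on the $g^\mu$, so they remain independent standard Gaussians and (2) applies. Given the hidden states and the hits, the $|u^\mu|$ are independent, and each is stochastically at most $1/D+|Z|$ with $Z$ standard Gaussian. Hence $\sum_\mu|u^\mu|\le2M$ except with probability $e^{-cM}$.

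Write the minimizer as $z=w/(w\cdot v)+\Delta$, with $\Delta=a'w+\Delta_\perp$. The constraint gives $|a'|\le\beta|\Delta_\perp|$. Comparing the objective at $z$ and at $w/(w\cdot v)$ yields
$$\sum_{\rm true}|x^\mu\cdot\Delta|-\sum_{\rm false}|x^\mu\cdot\Delta|\le2M/D.$$
By (2) and Cauchy–Schwarz, the left side is at least
$$(\lambda-12\sqrt\nu-2\beta)M|\Delta_\perp|\ge\lambda M|\Delta_\perp|/2.$$
Thus $|\Delta_\perp|\le4/(\lambda D)$, and the angle between $z$ and $w$ is at most $8/(\lambda D)$. ∎

*Proof of Theorem 1(b) and the upper bound in Theorem 2.* Each algorithm below has at most $\alpha$ steps. The assumptions on $n$ make the total failure probability at most $e^{-\alpha}$, and Lemma 1 converts angles into errors.

For Theorem 1(b), compose $s$ steps of Lemma 6, with $\eta/2$ in place of $\eta$ and $\log_2D=\alpha/[(1+\eta/2)s]$. The final accuracy is $(C_\eta/D)^s$, which is at most $2^{-(1-\eta)\alpha}$ when $\alpha/s$ is large.

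For Theorem 2 we may take $\alpha$ large, since a random student has error $\frac12$. Let $A_0$ be a large integer constant. Composing $s=\min\{r,\lfloor\alpha/A_0\rfloor\}$ Hebb steps with $A=\lfloor\alpha/s\rfloor$ gives accuracy $\exp[-cr\ln(1+\alpha/r)]$. This suffices if $r=1$ or $K$ is bounded.

Otherwise we can also use Lemma 6, with $\eta=1$ and $D=\min\{\sqrt K,2^{\alpha/2}\}$. Composing $\min\{\lfloor r/2\rfloor,\lfloor\alpha/(2\log_2D)\rfloor\}$ steps gives accuracy $\exp[-c\min\{\alpha,(r-1)\ln K\}]$. The better algorithm has error at most $Ce^{-c\Gamma}$. Using a random student when $\Gamma$ is bounded removes the prefactor, after decreasing $c$. ∎

This construction does not give the best plateau. Approximate balance is cheaper to find than exact balance, and each batch can prepare the next while exploiting the last. The resulting scheme resembles sorting in a fixed number of rounds [16]. From (1), the increments $d_j=\kappa_{j+1}-\kappa_j$ obey $d_j=\frac23(1-d_{j-1})$. For $j\ge1$ we therefore have
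$$\tfrac29\le d_j\le\tfrac23,\qquad d_j+d_{j-1}\le\tfrac89,\qquad\tfrac32d_j+d_{j-1}=1.\tag{3}$$

*Proof of the upper bound in Theorem 3.* Take $r\ge2$, return to Gaussian weights, and fix a small $\zeta>0$. In this proof we omit events whose probability is smaller than every power of $1/K$.

Let $\tau_i=\operatorname{sgn}w_{i1}$. The first batch includes $C_rK\ln K$ queries $x_i=\xi_ie_1$ with random signs $\xi_i$. Since $\tau_i\mathbb E(y\xi_i)\ge c/\sqrt K$, these determine all $\tau_i$ except with probability $K^{-4r}$.

The other coordinates $l\ge2$ are treated separately and in parallel. For one of them, put
$$u_i=\tfrac12+\tfrac1\pi\arctan(w_{il}/w_{i1}).$$
The $u_i$ are independent, uniform on $(0,1)$, and independent of the $\tau_i$. For any *threshold* $b_i\in[0,1]$, a suitable input in the plane of $e_1,e_l$ gives $\sigma_i=\tau_i\operatorname{sgn}(u_i-b_i)$.

Divide the units into blocks of size $G\asymp K^{1-\zeta}$. When querying a block, give all other units threshold 0 or 1, so that they add an *offset* to $h$. Once the $\tau_i$ are known, we can prescribe any offset of the correct parity up to $K/2$ in modulus.

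Let $D_j$ be the largest power of two not exceeding $K^{(1-2\zeta)\kappa_j}$. Define
$$F_j=D_j/D_{j-1},\qquad M_j=F_jF_{j+1},\qquad m_j=G/M_j.$$
By (3), $m_j\ge cK^{1/9}$ and $M_j^{3/2}F_j^{-1/2}\asymp K^{1-2\zeta}$. Let $z_i^{(j)}$ be the fractional part of $D_{j-1}u_i$, and put
$$h_j(b)=\sum_{i\in\rm block}\tau_i\operatorname{sgn}(z_i^{(j)}-b).$$
We show by induction that after batch $j$ we know

(i) all the integers $\lfloor D_ju_i\rfloor$;

(ii) $h_j(b)$ to within $C\sqrt{m_j}$, for every multiple $b$ of $1/M_j$ in $[0,1]$.

By (i), batch $j$ can apply any desired threshold to $z_i^{(j)}$ or $z_i^{(j-1)}$.

For $j=1$, (i) is trivial. Hoeffding's inequality gives $|h_1(b)|\le\sqrt K/2$ at all grid points. For each such $b$, try $\lceil\ln^2K\sqrt{K/m_1}\rceil$ offsets, generated by random thresholds in $\{0,1\}$. Their values become known together with the $\tau_i$. They include a value on each side of $-h_1(b)$ within distance $\sqrt{m_1}$. This gives (ii) at a cost of $O(K^{1-3\zeta/2}\ln^2K)\le G$ queries per block.

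Now let $j\ge2$. To obtain (i), consider an interval $[b,b']$ of the grid of spacing $1/M_{j-1}$. Let $S$ be the set of units in the block whose $z_i^{(j-1)}$ lies in it, so $|S|\asymp m_{j-1}$. Give each unit threshold $b$ or $b'$ according to a random sign $\xi_i$. The block contributes
$$\tfrac12[h_{j-1}(b)+h_{j-1}(b')]+\sum_{i\in S}\tau_i\xi_i .$$
By (ii), an offset cancels the first term to within $C\sqrt{m_{j-1}}$. The local limit theorem then gives $\mathbb E(y\tau_i\xi_i)\ge c/\sqrt{m_{j-1}}$ for $i\in S$, whereas this correlation vanishes for $i\notin S$. As in one-bit compressed sensing [17], $C_rm_{j-1}\ln K$ queries identify $S$, with failure probability at most $K^{-4r-3}$. Doing this for all intervals costs $C_rG\ln K$ queries. It gives (i), because $D_{j-2}M_{j-1}=D_j$.

To obtain (ii), try a ladder of offsets with spacing $2d$, where $d=\lceil\sqrt{m_j}\rceil$. Shift the ladder uniformly at random among the residues of correct parity, independently for each $b$. If $o$ is the first offset giving answer $+1$, then $h_j(b)+o$ is uniform on $\{1,3,\dots,2d-1\}$. With unbounded ladders, the estimates $d-o$ thus have independent centred errors bounded by $d$. It remains to show that short ladders give the same estimates.

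When $b$ is a multiple of $1/F_j$, the identity
$$h_j(b)=\sum_{i\in\rm block}\tau_i+\sum_{k=0}^{F_{j-1}-1}\Big[h_{j-1}\Big(\frac{k+b}{F_{j-1}}\Big)-h_{j-1}\Big(\frac k{F_{j-1}}\Big)\Big]$$
involves only values estimated in the previous batch. For $j=2$ there are only two such terms. For $j>2$ their errors are independent and centred. In both cases it predicts $h_j(b)$ to within
$$C\ln K\sqrt{F_{j-1}m_{j-1}}=C\ln K\sqrt{G/F_j}.$$
Rounding any other grid point to a multiple of $1/F_j$ changes $h_j$ by at most the same amount, by Bernstein's inequality. So $C\ln K\sqrt{M_j/F_j}$ rungs suffice for each grid point. The cost is $O(K^{1-2\zeta}\ln K)\le G$, and the induction is complete.

The total cost is at most $C_rN\ln K$, with $C_r$ independent of $\zeta$. Each coordinate fails with probability $O(K^{-4r})$. Put $\delta=1/D_r$. Estimate $u_i$ by the endpoint of its interval nearer to $\frac12$, and let $\hat\varrho_{il}$ be the resulting estimate of $w_{il}/w_{i1}$. We always have $|\hat\varrho_{il}|\le1/\delta$. On a successful coordinate,
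$$|w_{i1}\hat\varrho_{il}-w_{il}|\le\pi\delta\,(w_{i1}^2+w_{il}^2)/|w_{i1}|.$$
Output the vectors $\tau_i(1,\hat\varrho_{i2},\dots,\hat\varrho_{in})$. We may assume that all $|w_{il}|\le\ln N=K^{o(1)}$ and all $|w_i|\ge\sqrt n/2$. If $\varphi$ is the fraction of failed coordinates, then
$$\theta_i\le\min\big\{\pi,\ K^{o(1)}\big(\delta/|w_{i1}|+\sqrt\varphi/\delta\big)\big\}.$$
Hence $\mathbb E\theta_i\le\delta K^{o(1)}$. Apply Lemma 1 and the concavity of $\psi$, and let $\zeta\to0$. ∎

For the matching lower bound, the difficulty is that the answers correlate the hidden units, and the scheme above shows that these correlations are useful. We remove them by revealing additional information that keeps the posterior Gaussian.

Realize $w$ as the value at time 1 of a Brownian motion in $\mathbb R^N$. A *state at level $t$* reveals its path up to time $1-K^{-2t}$, together with the exact values of some fields $w_i\cdot x$. The direction of each revealed field is chosen using only information revealed before it. In any state the $w_i$ are independent Gaussians with covariances $K^{-2t}\Pi_i$, where $\Pi_i$ projects orthogonally to the revealed directions of unit $i$. This follows by induction, since the future increments in the unrevealed directions remain independent Brownian motions.

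Put $L=\ln(pK)=K^{o(1)}$, and call probabilities of order $e^{-cL^2}$ *negligible*. A field is *open* if its conditional variance is positive and its conditional mean is within $L$ standard deviations of zero. The sign of any other field can be guessed with negligible error.

Let $O$ be the number of open fields of a query. The query is *undecided* if $O\ge1$ and the conditional mean of $h$ has modulus at most $2L\sqrt O$. By Hoeffding's inequality, $h$ lies within $L\sqrt O+\frac12$ of its conditional mean, up to negligible probability. The answer to any other query can therefore be guessed with negligible error.

**Lemma 7.** Fix $\zeta>0$, a state and a query, and put $V=1+\operatorname{Var}h$ in this state. Advance the level so that all standard deviations are multiplied by $\rho\in[K^{-1},K^{-\zeta}]$. For large $K$, the new state satisfies
$$\mathbb EO\le CL^2\rho V,\qquad \Pr(\text{undecided})\le CL^2\min\big\{\rho V,\sqrt{\rho+1/V}\big\}\le CL^2\rho^{1/3}.$$

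*Proof.* In the old state, normalize a field of positive variance as $z+Z$, with $Z$ standard Gaussian. It becomes open with probability at most $2\Pr(|z+Z|\le(L+1)\rho)$. For $|z|>L$ this is negligible. For $|z|\le L$, the Mills ratio bound shows that it is at most $CL^2\rho\operatorname{Var}\sigma_i$. Summing bounds $\mathbb EO$, and hence also $\Pr(O\ge1)$.

The fields become open independently, so $O\le CL^2(\rho V+1)$ up to negligible probability. An undecided query then has $|h|\le CL^2\sqrt{\rho V+1}$, again up to negligible probability. In the old state $h$ takes each value with probability at most $C/\sqrt V$, by Fourier inversion and $|\mathbb Ee^{it\sigma_i}|^2=1-\operatorname{Var}\sigma_i\,\sin^2t$. This gives the second bound. For the last one, distinguish whether $V\le\rho^{-2/3}$. ∎

*Proof of the lower bound in Theorem 3.* Fix a deterministic strategy and a small $\zeta>0$. Set
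$$T_j=(1+3\zeta)\kappa_{j+1},\qquad\rho_j=K^{T_{j-1}-T_j}.$$
Call a number *small* if it is at most $NK^{-\gamma}$ for some constant $\gamma>0$. Since $L=K^{o(1)}$, the number of ways to choose a small set of queries or fields is the exponential of a small number. "With high probability" means with probability $1-o(1)$.

We run the strategy on guessed answers, constructing states $\mathcal F_j$ at levels $T_j$. The state $\mathcal F_0$ is trivial. The state $\mathcal F_{j-1}$ determines the earlier guesses, and hence the queries of batch $j$. Stage $j$ proceeds as follows.

1. Advance to level $T_j$, and guess the answers to all queries that are not undecided.
2. For the undecided queries with $V\le K^{-\zeta}/\rho_j$, reveal all open fields and guess the signs of the others. Here $V$ is computed in $\mathcal F_{j-1}$.
3. Let $Q_j$ consist of the remaining undecided queries. Go through their $K|Q_j|$ fields in a fixed order. Reveal a field if it is open in the current state, and otherwise guess its sign.

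This defines $\mathcal F_j$ and guesses for all answers in batch $j$. With high probability every guess is correct, so the simulated run is the real one. Also with high probability, every field revealed in step 3 obeys
$$|w_i\cdot x|\le2LK^{-T_j}|\Pi_ix|,\tag{4}$$
where $\Pi_i$ is the projection just before that field is revealed.

By Lemma 7 and Markov's inequality, the following hold with high probability. Step 2 reveals a small number of fields, and
$$|Q_j|\le M:=N\sqrt{\rho_j}\,K^\zeta,$$
which is small by (3). Let $\mathcal A_j$ be the state $\mathcal F_{j-1}$ advanced only to level $T_{j-1}+\zeta$. The last bound of Lemma 7 also gives:

$(\ast)$ With high probability, the answers to batch $j$ differ in a small number of places from a guess determined by $\mathcal A_j$.

We claim that with high probability step 3 reveals a small number of fields. Suppose this holds for the earlier stages. Condition on $\mathcal A_{j-1}$, taking $\mathcal A_0$ to be trivial. Its level $t$ is at most $T_{j-2}+\zeta$.

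Consider the record consisting of the guessed answers to batch $j-1$, the indices of the fields revealed in stage $j-1$ and in step 2 of stage $j$, and the set $Q_j$. This record determines the queries of batch $j$ and the projections at the start of step 3. By $(\ast)$ and the induction hypothesis, it lies with high probability in a list determined by $\mathcal A_{j-1}$. The list has at most $\exp(NK^{-\gamma})$ candidates, all with $|Q_j|\le M$. We may take $\gamma\le\zeta/2$.

Fix a candidate and a choice of the first $l$ fields revealed in step 3. All directions and projections in (4) are now fixed. Given $\mathcal A_{j-1}$ and the values of the preceding fields, each of these $l$ fields is Gaussian with standard deviation $K^{-t}|\Pi_ix|>0$. All of them therefore satisfy (4) with probability at most $\omega^l$, where $\omega=2LK^{t-T_j}$. By (3),
$$KM\omega\le2LN\,K^{1+2\zeta-(1+3\zeta)(\frac32d_j+d_{j-1})}=2LNK^{-\zeta}.$$
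Take $l=\lceil2NK^{-\gamma}\rceil$. A union bound over the candidates and the choices of fields gives probability at most
$$\exp(NK^{-\gamma})\,(eKM\omega/l)^l=o(1).$$
This proves the claim.

Finally, condition on $\mathcal A_r$, whose level is $t=(1+3\zeta)\kappa_r+\zeta$. With high probability, at least $3K/4$ units have at most $n/4$ revealed directions, and all $|w_i|\le2\sqrt n$. By $(\ast)$, the learner's output lies with high probability in a list of $e^{o(N)}$ classifiers determined by $\mathcal A_r$.

Let $\delta=c_0K^{-t}$, with a small constant $c_0$. By Lemma 1, all teachers within error $c\psi(\delta)$ of one listed classifier have mean angle at most $\delta$ from a single TCM $w^*$. At least $K/4$ units of such a teacher have both $\theta_i\le2\delta$ and at most $n/4$ revealed directions. For each of them, project $w_i$ onto a subspace of dimension $\lceil n/2\rceil$ orthogonal to $w_i^*$ and to its revealed directions. The projection has norm at most $4\sqrt n\,\delta$. As its variance is $K^{-2t}$ per coordinate, this has probability at most $(Cc_0)^{n/2}\le e^{-8n}$.

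The units are independent, so each listed classifier succeeds with probability at most $2^Ke^{-2N}$. A union bound shows that the error exceeds $c\psi(K^{-t})$ with high probability. Let $\zeta\to0$. ∎

We can now return to the question in [3] of whether the number of weights or the VC-dimension governs query learning. For the TCM the two play different roles. The number of weights $N$ fixes the rate of decay per query. The quantity $N\ln K$, which is the order of the VC bound [18], fixes how many queries can usefully be asked at once. For $K\ge3$, exponential decay requires of order $1+\alpha/\ln K$ batches, whereas a perceptron requires of order $\alpha$. By Theorem 3, each further batch is worth on average $\frac25\log_2K$ bits of accuracy per weight. The first batch is exceptional: a fixed design gains only $O(\ln(1+\alpha))$ bits per weight, whatever the width.

Several points remain open. Between the exponential regime of Theorem 1 and the plateau of Theorem 3, we know the logarithm of the error only up to constant factors. The lower bound of Theorem 3 uses $\ln N=K^{o(1)}$, so unlike Theorems 1 and 2 it does not cover the limit $N\to\infty$ taken first. Our algorithms also rely on noise-free answers and separate receptive fields. Lemma 3 does apply to the fully connected committee machine, whose queries are TCM queries with all $x_i$ equal. It would be interesting to know whether the exponents (1) carry over to that network, and how noise in the hidden units changes them.
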